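# Optimal Recovery Rates for Kronecker Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker compressive sensing (KCS) acquires a $D$-dimensional signal of length $N$ by recording $M$ of its coefficients in a Kronecker product of one-dimensional bases. Duarte and Baraniuk studied its recovery error for samples of functions in an anisotropic Besov space $B^{\bar s}_{1,q}$. We determine the optimal rate when $g=(\sum_d 1/s_d)^{-1}>1$. With random orthonormal bases and a suitable random index set, weighted $\ell_1$ minimization has root-mean-square error $O(M^{-g})$, without logarithmic factors. This holds on every dyadic grid, for every $M\le N$, and with any prescribed probability less than one. On grids that are fine enough relative to $M$, no linear measurements give a better rate, and the best rate for measurements partitioned along dimension $e$ is exactly $M^{-g+g/(2s_e)}$. We also show that, for fixed $D$, all $K$-sparse signals can be recovered from $O(K\log(2N/K))$ coefficients in a Kronecker product of suitable well-conditioned bases.

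## 1 Introduction

### 1.1 KCS and multidimensional signals

Devices that acquire video or hyperspectral data can often multiplex along only one dimension at a time. KCS [1] models this constraint by choosing a basis $\Phi_d$ of $\mathbb R^{N_d}$ for each dimension and taking the measurement vectors from among the columns of $\Phi_1\otimes\cdots\otimes\Phi_D$. We ask how much accuracy is lost relative to unrestricted compressive sensing (CS).

As in [1], the signals are samples of functions $f\in B^{\bar s}_{1,q}$ on $[0,1]^D$, where $\bar s=(s_1,\dots,s_D)$. We write $N=N_1\cdots N_D$ and normalize the samples so that the $\ell_2$ error is the root-mean-square error:

$$\mathbf x_f(n_1,\dots,n_D)=N^{-1/2}f(n_1/N_1,\dots,n_D/N_D),\qquad 1\le n_d\le N_d. \tag{1}$$

The results depend on two quantities,

$$g=\Big(\sum_{d=1}^D\frac1{s_d}\Big)^{-1},\qquad N_*=\min_d N_d^{\,s_d/g}. \tag{2}$$

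The first is the effective smoothness. The second measures the resolution of the grid, and it equals $N$ when $N_d=N^{g/s_d}$ for all $d$.

### 1.2 Recovery bounds for multidimensional signals

The main theorem of [1] is its Theorem 4.3. It assumes $g>3/2$ and gives one error bound for KCS and another for *partitioned measurements*, each of which depends on a single section $n_e=\text{const}$.

The exponent printed there needs a correction. For bases of minimal coherence, the KCS bound reads $M^{-(Dg/2+1/4)}$. For $D\ge2$ this cannot hold with a constant independent of the grid, by Theorem 4.2 below. The derivation uses the rate $K^{-Dg}$ for $K$-term $\ell_1$ approximation of the wavelet coefficients. With the valid rate $K^{1/2-g}$, which follows from Lemma 4.1, the same derivation gives the exponent $g/2$.

Later results come within logarithmic factors of $M^{-g}$. For bases of minimal coherence, the restricted isometry theorem of Burstein, Iosevich and Krause [2] gives error $K^{-g}$ when $M$ is of order $K\log(2K)\log(2N/K)$. For isotropic smoothness and Fourier measurements, Siegel [3] obtains $M^{-g}(\log M)^{1/2}(\log\log M)^{5/2}$. He also proves that every choice of frequencies loses at least a factor of order $(\log M)^{0.15}$.

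### 1.3 Contributions

First, we prove a weighted null space inequality for subsampled Kronecker products of random bases (Theorem 3.1). Its constants depend only on $D$ and the failure probability. For one of our two ensembles, it gives uniform sparse recovery from the optimal $O(K\log(2N/K))$ measurements.

Second, we show that KCS with random orthonormal bases attains error $O(M^{-g})$ for all $g>1$, all dyadic grids and all $M\le N$ (Theorem 4.1). The index set is a random union of points, lines and higher-dimensional sections. A uniformly random index set suffices when $M\le N_*^\zeta$ for a fixed $\zeta<1-1/(2g)$.

Third, for $g>1$, $D\ge 2$ and $M\le cN_*$, we show that this rate is optimal and that the optimal rate for partitioned measurements is $M^{-g+g/(2s_e)}$ (Theorems 4.2 and 4.3). The two bounds of [1, Theorem 4.3] are thus replaced by exact orders.

Section 2 fixes notation. Section 3 analyzes the measurement matrices, and Section 4 applies the analysis to Besov signals. Section 5 discusses related work, and Section 6 concludes.

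## 2 Background

### 2.1 Compressive sensing with Kronecker products

Let $\Psi=\Psi_1\otimes\cdots\otimes\Psi_D$ be a product of orthonormal bases, and write $\mathbf x=\Psi\theta$. Let $\Phi_\Gamma$ consist of the columns of $\Phi_1\otimes\cdots\otimes\Phi_D$ indexed by $\Gamma$, and put $\Upsilon=\Phi_\Gamma^T\Psi$. We observe $\mathbf y=\Upsilon\theta+\mathbf n$, where $\|\mathbf n\|_2\le\eta$.

For weights $w_k\ge0$, set $\|\theta\|_{1,w}=\sum_kw_k|\theta_k|$. The recovered signal is $\widehat{\mathbf x}=\Psi\widehat\theta$, where $\widehat\theta$ is any solution of

$$\min_{\theta'}\|\theta'\|_{1,w}\quad\text{s.t.}\quad\|\mathbf y-\Upsilon\theta'\|_2\le\eta. \tag{3}$$

Write $[n]=\{1,\dots,n\}$ and $A_d=\sqrt{N_d}\,\Phi_d^T\Psi_d$. For $S\subseteq[D]$, put

$$I_S=\prod_{d\in S}[N_d],\qquad N_S=|I_S|,\qquad A_S=\bigotimes_{d\in S}A_d.$$

The set $I_\emptyset$ is a single point. Given $d\in S$, a tensor $h\in\mathbb R^{I_S}$ has *sections* $h_t\in\mathbb R^{I_{S\setminus\{d\}}}$, obtained by fixing its $d$th index at $t\in[N_d]$. The letters $c,C$ denote positive constants that never depend on $M$ or on the $N_d$.

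### 2.2 Probabilistic tools

Let $\sigma_i$ be independent uniform signs. Besides standard tail bounds for independent sums, we use three facts.

**(P1)** If $a_1,\dots,a_m$ are independent copies of a bounded random vector $a$, and $T=-T$ is compact, then symmetrization and contraction [4, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{h\in T}\Big(\mathbb E|\langle a,h\rangle|-\frac1m\sum_i|\langle a_i,h\rangle|\Big)\le\frac4m\,\mathbb E\sup_{h\in T}\Big\langle\sum_i\sigma_ia_i,h\Big\rangle.$$

**(P2)** For $p\ge2$, Khintchine's inequality gives $\|\sum_i\sigma_iv_i\|_{L_p}\le\sqrt p\,\|v\|_2$. A coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ has $L_p$ norm at most $\sqrt p$.

**(P3)** There is an absolute constant $C_0\ge1$ such that an $n\times n$ matrix of independent uniform signs has operator norm at most $C_0\sqrt n$ with probability at least $1/2$ [5, Theorem 4.4.5].

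## 3 Kronecker Product Matrices with Optimal Recovery Guarantees

### 3.1 Kronecker product measurement bases

**Definition 3.1** *The bases $\Phi_1,\dots,\Phi_D$ are drawn independently from one of two ensembles, each with an associated exponent $\alpha$.*

- *In the **orthonormal ensemble**, $\Phi_d$ is a Haar-distributed orthogonal matrix, and $\alpha=2/(D+1)$.*
- *In the **flat ensemble**, $\Phi_d=N_d^{-1/2}\Psi_dA_d^T$ with $A_d=F+G/(2C_0)$, and $\alpha=2$. Here $F(i,k)=\cos(2\pi ik/N_d)+\sin(2\pi ik/N_d)$, and $G$ is a random sign matrix conditioned on $\|G\|\le C_0\sqrt{N_d}$.*

In the first ensemble, $A_d/\sqrt{N_d}$ is Haar distributed for every $\Psi_d$. In the second, $F^TF=N_d\mathbf I$, and the entries of $A_d$ have magnitude at most $2$. In both,

$$\tfrac12\sqrt{N_d}\,\|v\|_2\le\|A_dv\|_2\le2\sqrt{N_d}\,\|v\|_2. \tag{4}$$

The following estimate is of a type that goes back to Kashin [6].

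**Lemma 3.1** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For each $\gamma\in(0,1)$ there is $\delta=\delta(\gamma)\in(0,1)$ such that, with probability at least $1-\gamma$,*

$$N_d^{-1}\|A_dv\|_1\ge\kappa\|v\|_2\quad\text{whenever }|\operatorname{supp}v|\le\delta N_d. \tag{5}$$

*Proof.* Write $n=N_d$ and $A=A_d$. We first show that each fixed unit vector $v$ satisfies

$$\mathbb P(\|Av\|_1<2\kappa n)\le2\exp(-cn).$$

In the orthonormal ensemble, $Av$ has the law of $\sqrt n\,z/\|z\|_2$, with $z$ standard Gaussian. The bounds $\|z\|_1\ge n/2$ and $\|z\|_2\le2\sqrt n$ hold with the required probability.

In the flat ensemble, before conditioning, the coordinates $(Av)_i=(Fv)_i+X_i/(2C_0)$ are independent. Each $X_i$ is symmetric, with $\mathbb EX_i^2=1$ and $\mathbb EX_i^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|X_i|\ge1/2)\ge3/16$. By symmetry, $\mathbb P(|(Av)_i|\ge1/(4C_0))\ge3/32$. Hence at least $n/20$ coordinates are this large, except with probability $\exp(-cn)$. Conditioning at most doubles that probability.

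If $\delta n<1$, then (5) is trivial. Otherwise, take a $\kappa/2$-net of the unit sphere on each support of size $\lfloor\delta n\rfloor$. These nets have at most $(3(1+4/\kappa)/\delta)^{\delta n}$ points in total, which is at most $\exp(cn/2)$ for small $\delta$. Since $\|Av\|_1\le2n\|v\|_2$ by (4), the bound $2\kappa n$ on the nets implies (5). The failure probability is at most $2\exp(-cn/2)\le2\exp(-c/(2\delta))$, which is below $\gamma$ for small $\delta$. □

Define $L_S(h)=N_S^{-1}\|A_Sh\|_1$. The next lemma is the tensorization argument of Indyk and Szarek [7, Proposition 1].

**Lemma 3.2** *Suppose that (5) holds for each $d\in S$. If $h$ is supported in a box $\prod_{d\in S}J_d$ with $|J_d|\le\delta N_d$, then $L_S(h)\ge\kappa^{|S|}\|h\|_2$.*

*Proof.* We use induction on $|S|$, the empty case being trivial. Fix $d\in S$ and put $S'=S\setminus\{d\}$. For each $\omega\in I_{S'}$, the vector $((A_{S'}h_t)(\omega))_t$ is supported in $J_d$. By (5) and the triangle inequality in $\ell_2$,

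$$L_S(h)\ge\frac{\kappa}{N_{S'}}\sum_{\omega}\Big(\sum_t|(A_{S'}h_t)(\omega)|^2\Big)^{1/2}\ge\kappa\Big(\sum_tL_{S'}(h_t)^2\Big)^{1/2}.$$

Now apply the induction hypothesis to each $h_t$. □

### 3.2 Layered sampling

The box in Lemma 3.2 cannot be replaced by an arbitrary support of the same size. A tensor supported on one line can have a transform confined to one section. We therefore sample in a way that forces any sparse tensor with small measurements to lie close to a box.

**Definition 3.2** *Given a real budget $0<M\le N$, put $\rho=M/(2^DN)$. For each nonempty $S\subseteq[D]$, draw a uniformly random set $\Omega_S\subseteq I_S$ of size $\lfloor\rho N_S\rfloor$, independently of the bases and of the other sets. Put*

$$\Gamma_S=\bigcup_{\emptyset\ne U\subseteq S}\Omega_U\times I_{S\setminus U}.$$

*The **layered index set** is $\Gamma=\Gamma_{[D]}$.*

Each term in the union defining $\Gamma$ has at most $\rho N$ elements, so $|\Gamma|\le M$. When $D=2$, the set consists of some full rows, some full columns and some scattered points.

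The next lemma shows that the scattered points estimate $L_S$ from below.

**Lemma 3.3** *Suppose that $\tau=\rho N_S>1$. Put $m=\lfloor\tau\rfloor$ and $\widehat L_S(h)=m^{-1}\sum_{\omega\in\Omega_S}|(A_Sh)(\omega)|$. Let $b,c>0$, and let $w$ be fixed weights on $I_S$ with $\sum_k\exp(-w_k^\alpha)\le c\tau$. For $T=\{h:\|h\|_2\le1,\ \|h\|_{1,w}\le b\sqrt\tau\}$,*

$$\mathbb E\sup_{h\in T}\big(L_S(h)-\widehat L_S(h)\big)\le C(\sqrt c+b),$$

*where $C$ depends only on $D$.*

*Proof.* We may generate $\Omega_S$ by drawing independent uniform indices $\omega_1,\dots,\omega_m$ and adding uniformly random new indices until the set has size $m$. Given $\Omega_S$, each $\omega_i$ is uniform on $\Omega_S$. By Jensen's inequality, it suffices to prove the bound for the average over the $\omega_i$.

Let $a_i$ be row $\omega_i$ of $A_S$, and put $Z=m^{-1/2}\sum_i\sigma_ia_i$. Applying (P1) conditionally on the bases bounds the expectation by $4m^{-1/2}\mathbb E\sup_{h\in T}\langle Z,h\rangle$.

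For $p\ge2$, Khintchine's and Minkowski's inequalities give $\|Z_k\|_{L_p}\le\sqrt p\,\|a_1(k)\|_{L_p}$, where the norms include the randomness of the bases. The last norm is at most $p^{D/2}$ in the orthonormal ensemble, by (P2) and independence. It is at most $2^D$ in the flat ensemble. Thus $\|Z_k\|_{L_p}\le2^Dp^{1/\alpha}$ in both cases.

With $\lambda=3\cdot2^{D+1/\alpha}$, we claim that

$$\mathbb E(|Z_k|-\lambda w_k)_+^2\le C\exp(-w_k^\alpha).$$

For $w_k<1$, this follows from the second moment bound. For $w_k\ge1$, Markov's inequality with $p=2w_k^\alpha$ gives $\mathbb P(|Z_k|>\lambda w_k)\le\exp(-2w_k^\alpha)$. The claim then follows from Cauchy–Schwarz and the fourth moment bound.

Every $h\in T$ satisfies

$$\langle Z,h\rangle\le\Big(\sum_k(|Z_k|-\lambda w_k)_+^2\Big)^{1/2}+\lambda b\sqrt\tau.$$

Take expectations and use $m\ge\tau/2$. □

### 3.3 CS performance for layered sampling

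**Theorem 3.1** *For each $D\ge1$ and $\gamma\in(0,1)$ there are $c,\delta,C>0$ with the following property. Draw the bases from either ensemble. Let $0<M\le N$, and fix weights $w_k\ge0$ such that*

$$\sum_k\exp(-w_k^\alpha)\le cM. \tag{6}$$

*Suppose that one of the following holds.*

*(a) $\Gamma$ is layered with budget $M$.*

*(b) $\Gamma$ is a uniformly random set of size $M$, independent of the bases, and $w_k\ge\sqrt M$ outside a box $J_1\times\cdots\times J_D$ with $|J_d|\le\delta N_d$.*

*Then, with probability at least $1-\gamma$,*

$$\|h\|_2\le CM^{-1/2}\big(\|h\|_{1,w}+\sqrt N\,\|\Upsilon h\|_2\big)\quad\text{for all }h\in\mathbb R^N. \tag{7}$$

*On this event, for every $\theta$ and every noise vector of norm at most $\eta$, the solutions of (3) satisfy*

$$\|\theta-\widehat\theta\|_2\le2CM^{-1/2}\big(\|\theta\|_{1,w}+\sqrt N\,\eta\big). \tag{8}$$

*Proof.* For (a), we prove the following claim by induction on $|S|$. Write $\tau=\rho N_S$ and

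$$Q_S(h)=\tau^{-1/2}\big(\|h\|_{1,w}+\|(A_Sh)|_{\Gamma_S}\|_2\big).$$

*Claim.* For each $\gamma\in(0,1)$ there are $c\le1/3$ and $C$, depending only on $D$, $|S|$ and $\gamma$, with the following property. For any fixed weights on $I_S$ with $\sum_k\exp(-w_k^\alpha)\le c\tau$, the inequality $\|h\|_2\le CQ_S(h)$ holds for all $h$ with probability at least $1-\gamma$.

If $\tau\le1$, every weight is at least one, so $\|h\|_2\le\|h\|_{1,w}\le Q_S(h)$. This includes $S=\emptyset$. Assume now that $\tau>1$. By Lemma 3.1, choose $\delta$ so that (5) holds for all $d\in S$ with probability at least $1-\gamma/3$. Let $c',C'$ be the constants of the claim for $|S|-1$ factors and failure probability $\gamma'=\gamma\delta/(12D)$.

*Step 1: most sections satisfy the claim.* Fix $d\in S$ and put $S'=S\setminus\{d\}$. Note that $\rho N_{S'}=\tau/N_d$. Call $t\in[N_d]$ *heavy* if

$$\sum_{k:\,k_d=t}\exp(-w_k^\alpha)>c'\tau/N_d.$$

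If $c\le c'\delta/4$, there are at most $\delta N_d/4$ heavy indices.

For every other $t$, the induction hypothesis applies to the section $w_t$ of the weights. With probability at least $1-\gamma'$, it gives

$$\|v\|_2\le C'\sqrt{N_d/\tau}\,\big(\|v\|_{1,w_t}+\|(A_{S'}v)|_{\Gamma_{S'}}\|_2\big)\quad\text{for all }v. \tag{9}$$

By Markov's inequality, the probability that (9) fails for more than $\delta N_d/4$ of these indices is at most $4\gamma'/\delta=\gamma/(3D)$. No independence between the sections is needed.

Thus, with probability at least $1-\gamma/3$, each $d\in S$ has a set $E_d$ of at most $\delta N_d/2$ indices outside which (9) holds.

*Step 2: every $h$ is within $CQ_S(h)$ of a box.* Fix $h$ and $d$. Let $J_d$ consist of $E_d$ and the $\lfloor\delta N_d/2\rfloor$ indices $t$ with the largest values of $\|h_t\|_{1,w_t}$. Then $|J_d|\le\delta N_d$. Each remaining value is at most $2\|h\|_{1,w}/(\delta N_d)$, so

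$$\sum_{t\notin J_d}\|h_t\|_{1,w_t}^2\le\frac{2}{\delta N_d}\|h\|_{1,w}^2.$$

By construction, $\Gamma_{S'}\times[N_d]\subseteq\Gamma_S$. Applying (4) along dimension $d$, for each index in $\Gamma_{S'}$, gives

$$\sum_t\|(A_{S'}h_t)|_{\Gamma_{S'}}\|_2^2\le\frac4{N_d}\|(A_Sh)|_{\Gamma_S}\|_2^2.$$

Together with (9), these bounds give $(\sum_{t\notin J_d}\|h_t\|_2^2)^{1/2}\le CQ_S(h)$. Let $h^\circ$ be the restriction of $h$ to $\prod_{d\in S}J_d$. Summing over $d$, we obtain

$$\|h-h^\circ\|_2\le CQ_S(h). \tag{10}$$

By (4), $L_S(v)\le2^D\|v\|_2$ for all $v$. Lemma 3.2 applied to $h^\circ$, together with (10), therefore gives

$$L_S(h)\ge\kappa^D\|h\|_2-CQ_S(h). \tag{11}$$

*Step 3: the scattered points detect $h$.* Decrease $c$ and choose $b>0$ so that the bound in Lemma 3.3 is at most $\gamma\kappa^D/6$. With probability at least $1-\gamma/3$, we then have $L_S-\widehat L_S\le\kappa^D/2$ on $T$.

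Let $\|h\|_2=1$. If $h\notin T$, then $Q_S(h)\ge b$. If $h\in T$, then Cauchy–Schwarz, the inclusion $\Omega_S\subseteq\Gamma_S$ and (11) give

$$\sqrt2\,Q_S(h)\ge\widehat L_S(h)\ge\kappa^D/2-CQ_S(h).$$

In both cases $Q_S(h)$ is bounded below by a positive constant. The three exceptional events have total probability at most $\gamma$, which proves the claim.

Taking $S=[D]$ gives (7), because then $\tau=2^{-D}M$ and $(A_Sh)|_\Gamma=\sqrt N\,\Upsilon h$.

For (b), take $S=[D]$ and define $Q_S$ using $\Gamma$. The case $\tau\le1$ is unchanged. Otherwise, let $\Omega_S$ be a uniformly random subset of $\Gamma$ of size $\lfloor\tau\rfloor$. For the given box, $\|h-h^\circ\|_2\le M^{-1/2}\|h\|_{1,w}$. So (10) holds without Step 1, and the rest of the proof applies.

Finally, $h=\widehat\theta-\theta$ satisfies $\|h\|_{1,w}\le2\|\theta\|_{1,w}$ and $\|\Upsilon h\|_2\le2\eta$. This gives (8). □

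Constant weights give a guarantee for ordinary $\ell_1$ minimization. Let $\theta_K$ retain the $K$ entries of $\theta$ of largest magnitude.

**Corollary 3.1** *Let $\Gamma$ be layered, let $1\le K\le N$, and suppose that $CK\log^{2/\alpha}(2N/K)\le M\le N$, where $C=C(D,\gamma)$. With probability at least $1-\gamma$, the unweighted program (3) satisfies, for all $\theta$,*

$$\|\theta-\widehat\theta\|_2\le K^{-1/2}\|\theta-\theta_K\|_1+C\sqrt{N/M}\,\eta.$$

*Proof.* The constant weights $w_k=\log^{1/\alpha}(N/(cM))$ satisfy (6). If the constant in the hypothesis is large, then $M\ge K$ and (7) implies

$$\|h\|_2\le\frac{\|h\|_1}{4\sqrt K}+C\sqrt{N/M}\,\|\Upsilon h\|_2.$$

For $h=\widehat\theta-\theta$, minimality gives $\|h\|_1\le2\sqrt K\|h\|_2+2\|\theta-\theta_K\|_1$. Substitute this bound and rearrange. □

For the flat ensemble, the requirement is $M\ge CK\log(2N/K)$. No measurement matrix achieves this guarantee with a smaller order of $M$ [8].

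The corollary fails for uniform sampling, whichever bases are used. Take $D=2$ and $N_1=4^{N_2}$, and keep each index independently with probability $1/2$. With probability at least $1-\exp(-2^{N_2})$, some row $\{i\}\times[N_2]$ is missed. Then $(A_1^{-1}\mathbf e_i)\otimes\mathbf e_1$ is an $N_1$-sparse null vector, although $N_1\log^{2/\alpha}(2N/N_1)=o(N)$.

## 4 Case Study: Anisotropic Besov Signals

In this section, $D\ge2$, each $N_d$ is a power of two, $0<q\le\infty$ and $g>1$. Constants may depend on $\bar s$ and $q$. We fix a power of two $r>\max_ds_d$ and put $a_d=g/s_d$, so that $\sum_da_d=1$.

### 4.1 Hyperbolic wavelets

The dyadic intervals of level $j$ are the sets $(i2^{-j},(i+1)2^{-j}]$. Let $V_{d,j}\subseteq\mathbb R^{N_d}$ consist of the samples of functions that are polynomials of degree less than $r$ on each such interval. These spaces are nested, and $\dim V_{d,j}=\min(r2^j,N_d)$.

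We take $\Psi_d$ to be the discrete form of Alpert's wavelet basis [9]. It lists an orthonormal basis of $V_{d,0}$, followed by orthonormal bases of $V_{d,j}\ominus V_{d,j-1}$ for $j=1,2,\dots$. A wavelet of level $j\ge1$ is supported in one interval of level $j-1$, and there are at most $r$ wavelets per interval.

A wavelet of level $j$ has entries bounded by $C(2^j/N_d)^{1/2}$. This holds because, on equally spaced points, the maximum of a polynomial of degree less than $r$ is at most $C(r)$ times its root mean square. The hyperbolic wavelet basis is $\Psi=\Psi_1\otimes\cdots\otimes\Psi_D$.

### 4.2 Anisotropic Besov spaces

Let $\omega_d(f,t)=\sup_{|u|\le t}\|\Delta^r_{u,d}f\|_{L_1}$, where $\Delta^r_{u,d}$ is the $r$th difference with step $u$ in variable $d$. Differences that leave the cube are set to zero. Define

$$\|f\|_{B^{\bar s}_{1,q}}=\|f\|_{L_1}+\Big(\int_0^1\Big[\sum_dt^{-s_d}\omega_d(f,t)\Big]^q\frac{dt}t\Big)^{1/q},$$

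with a supremum when $q=\infty$. Let $\mathcal B$ be the set of continuous functions on $[0,1]^D$ of norm at most one. Each $f\in\mathcal B$ satisfies $\omega_d(f,t)\le Ct^{s_d}$ for $0<t\le1$.

For integers $\ell\ge0$, put $j_d(\ell)=\lfloor a_d\ell\rfloor$. A *cell of level $\ell$* is a product of dyadic intervals of levels $j_1(\ell),\dots,j_D(\ell)$. The number of such cells lies in $(2^{\ell-D},2^\ell]$.

An *atom of level $\ell$* is a product $\prod_db_d(t_d)$. Each $b_d$ is a polynomial of degree less than $r$ on one interval of level $j_d(\ell)$, is bounded by one there, and vanishes elsewhere. For nonempty $S\subseteq[D]$, define the nested index sets

$$\Lambda_{S,\ell}=\prod_{d\in S}\big[\min(r2^{j_d(\ell)},N_d)\big].$$

**Lemma 4.1** *(i) Every $f\in\mathcal B$ has an expansion $f=\sum_{\ell\ge0}\sum_ic_{\ell,i}b_{\ell,i}$, uniformly convergent on $(0,1]^D$, in which $b_{\ell,i}$ is an atom of level $\ell$ and*

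$$\sum_i|c_{\ell,i}|\le C2^{-(g-1)\ell}.$$

*(ii) For an atom of level $\ell$, let $\vartheta$ be the coefficient vector, in $\bigotimes_{d\in S}\Psi_d$, of the samples of $N_S^{-1/2}\prod_{d\in S}b_d$. Then $\vartheta$ is supported in $\Lambda_{S,\ell}$, and $\|\vartheta\|_1\le C|\Lambda_{S,\ell}|^{-1/2}$.*

*Proof.* (i) Let $P_{d,j}$ be the $L_2$ projection, in variable $d$, onto piecewise polynomials of degree less than $r$ on the intervals of level $j$. These projections are uniformly bounded on $L_1$ and $L_\infty$. Whitney's inequality in averaged form [10, Ch. 6, §§4–5] states that

$$\inf_{\deg p<r}\|v-p\|_{L_1(I)}\le\frac C{|I|}\int_0^{|I|}\|\Delta_u^rv\|_{L_1(I)}\,du,$$

with differences taken within the interval $I$. Summing over intervals and integrating over the other variables gives $\|f-P_{d,j}f\|_{L_1}\le C2^{-js_d}$.

Put $P_\ell=\prod_dP_{d,j_d(\ell)}$ and $P_{-1}=0$. Telescoping over $d$ gives $\|f-P_\ell f\|_{L_1}\le C2^{-g\ell}$. Hence $f_\ell=(P_\ell-P_{\ell-1})f$ satisfies $\|f_\ell\|_{L_1}\le C2^{-g\ell}$.

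Expand $f_\ell$ in products of rescaled monomials on each cell of level $\ell$. Equivalence of norms on polynomials gives $\sum_i|c_{\ell,i}|\le C2^\ell\|f_\ell\|_{L_1}$. Since $f$ is continuous, $P_\ell f\to f$ uniformly.

(ii) Consider one factor, with $j=j_d(\ell)$ and $\nu=\min(2^j,N_d)$. Its samples lie in $V_{d,j}$, and at most $N_d/\nu$ of them are nonzero. Only wavelet levels $i\le\log_2\nu$ contribute, each with at most $r$ wavelets. The coefficients of $N_d^{-1/2}b_d$ therefore have $\ell_1$ norm at most

$$CN_d^{-1/2}\sum_{i\le\log_2\nu}(2^i/N_d)^{1/2}\,\frac{N_d}\nu\le C\nu^{-1/2}.$$

Multiply these bounds over $d\in S$. □

We now choose the weights. Number the elements of $I_S$ as $k=1,2,\dots$, so that each $\Lambda_{S,\ell}$ is an initial segment. For a budget $m>0$ and an exponent $\beta>0$, set

$$w_k=\begin{cases}0,&k\le c_1m,\\ C_1(k/m)^\beta,&k>c_1m.\end{cases} \tag{12}$$

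Then

$$\sum_k\exp(-w_k^\alpha)\le c_1m+m\int_0^\infty\exp(-C_1^\alpha u^{\alpha\beta})\,du.$$

So (6) holds with budget $m$ whenever $c_1$ is small enough and $C_1$ is large enough. By Lemma 4.1(ii), the coefficients of an atom of level $\ell$ satisfy

$$\frac{\|\vartheta\|_{1,w}}{\sqrt m}\le\frac Cm\Big(\frac{|\Lambda_{S,\ell}|}m\Big)^{\beta-1/2}\,\mathbf 1\{|\Lambda_{S,\ell}|>c_1m\}. \tag{13}$$

### 4.3 Performance of KCS

**Theorem 4.1** *Let $g>1$ and $\gamma\in(0,1)$. Consider any dyadic grid and any integer $1\le M\le N$. Draw the bases from either ensemble, and let $\Gamma$ be layered with budget $M$. There are weights of the form (12) such that, with probability at least $1-\gamma$, the program (3) satisfies*

$$\|\mathbf x_f-\widehat{\mathbf x}\|_2\le C\big(M^{-g}+\sqrt{N/M}\,\eta\big) \tag{14}$$

*for all $f\in\mathcal B$ and all noise vectors of norm at most $\eta$. The constant depends only on $\bar s$, $q$ and $\gamma$.*

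*If $0<\zeta<1-1/(2g)$ and $M\le N_*^\zeta$, the same conclusion holds for a uniformly random set $\Gamma$ of size $M$. The constant then also depends on $\zeta$.*

*Proof.* Take $S=[D]$, $m=M$ and any $\beta\in[1/2,g-1/2)$ in (12). Let $\theta=\Psi^T\mathbf x_f$. Since $|\Lambda_{S,\ell}|\le r^D2^\ell$, Lemma 4.1(i) and (13) give

$$\frac{\|\theta\|_{1,w}}{\sqrt M}\le\frac CM\sum_{\ell:\,r^D2^\ell>c_1M}2^{-(g-1)\ell}\Big(\frac{2^\ell}M\Big)^{\beta-1/2}\le CM^{-g}.$$

Theorem 3.1(a) now gives (14).

For uniform sampling, choose $\beta$ so that also $2\beta/(2\beta+1)\ge\zeta$. Then $(N_*/M)^\beta\ge\sqrt M$. Let $J_d=[\lfloor\delta N_d\rfloor]$.

Every index outside $\prod_dJ_d$ has number at least $c_2N_*$, for some $c_2=c_2(\bar s,\delta)>0$. To see this, take the largest $\ell\ge0$ such that $r2^{a_d\ell}\le\delta N_d$ for all $d$. Then $\Lambda_{S,\ell}$ lies in the box, and $|\Lambda_{S,\ell}|\ge2^\ell\ge c_2N_*$ by maximality. If no such $\ell$ exists, then $N_*$ is bounded and the assertion is trivial.

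Choose $c_1<c_2$ and $C_1\ge c_2^{-\beta}$. Then $w_k\ge\sqrt M$ outside the box, and Theorem 3.1(b) applies. □

In the orthonormal ensemble, the distribution of the measurements depends neither on $\bar s$ nor on the wavelets. Only the recovery program uses this information.

### 4.4 Optimality and partitioned measurements

Let $\mathcal E_M$ be the infimum of $\sup_{f\in\mathcal B}\|\mathbf x_f-\widehat{\mathbf x}\|_2$ over all choices of $M$ noiseless linear measurements and all recovery maps. Define $\mathcal E_M^{(e)}$ in the same way, but require each measurement to depend on a single section $n_e=\text{const}$. Different sections may use different matrices and different numbers of measurements, and recovery may be joint.

**Theorem 4.2** *There is $c>0$ such that, for $1\le M\le cN_*$ and every $e\in[D]$,*

$$\mathcal E_M\ge cM^{-g},\qquad\mathcal E_M^{(e)}\ge cM^{-g+g/(2s_e)}.$$

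*Proof.* Take the least $\ell$ with $2^{\ell-D}\ge M$, and write $j_d=j_d(\ell)$. There are $n$ cells of level $\ell$, where $M<n\le2^\ell\le CM$. For small $c$, we have $2^{j_d}\le N_d/2$ for all $d$.

Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $b_R$ be its $D$-fold product, rescaled to the cell $R$. Given $z$ with $\|z\|_1=1$, put

$$f=2^{(1-g)\ell}\sum_Rz_Rb_R.$$

Then $\|f\|_{L_1}\le C2^{-g\ell}$ and $\omega_d(f,t)\le C2^{-j_ds_d}\min\{1,(2^{j_d}t)^r\}$. Thus $\|f\|_{B^{\bar s}_{1,q}}\le C$.

Each $b_R$ equals one on at least a fraction $2^{-D}$ of the grid points in $R$. If $z$ has at most $n'$ nonzero entries, it follows that

$$\|\mathbf x_f\|_2\ge c\,2^{(1/2-g)\ell}\|z\|_2\ge cM^{-g}(2^\ell/n')^{1/2}. \tag{15}$$

If the measurements of $\mathbf x_f$ vanish, then $f/C$ and $-f/C$ are elements of $\mathcal B$ with the same data. Every recovery map then has error at least $\|\mathbf x_f\|_2/C$ on one of them.

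Since $n>M$, some $z$ with $\|z\|_1=1$ makes all measurements vanish. Taking $n'=n$ in (15) proves the first bound.

For the second, group the cells into $2^{j_e}$ slabs according to their $e$th interval. Some slab receives at most $M2^{-j_e}$ measurements, and it contains $n'=n2^{-j_e}$ cells. We may therefore choose $z$ supported in that slab. In (15), $2^\ell/n'\ge2^{j_e}\ge cM^{a_e}$. □

**Theorem 4.3** *Let $g>1$ and $M\ge1$. If $M\le N_*$, then*

$$\mathcal E_M^{(e)}\le CM^{-g+g/(2s_e)}.$$

*If $g>1+g/(2s_e)$, and in particular if $g>3/2$, this bound holds on every dyadic grid. In both cases it is attained by measurement vectors that are Kronecker products of one-dimensional vectors.*

*Proof.* Put $a=a_e\in(0,1)$ and $S=[D]\setminus\{e\}$. We use hierarchical interpolation [11] along dimension $e$, and Theorem 3.1 in the other dimensions.

Let $i_*$ be the least $i\ge0$ with $r2^i\ge N_e$. For $0\le i<i_*$, let $\Pi_i$ be interpolation onto $V_{e,i}$ at the nodes $T_i=\{k/(r2^i):k\in[r2^i]\}$. Let $T_{i_*}$ be the full grid, $\Pi_{i_*}=\mathbf I$ and $\Pi_{-1}=0$.

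The Lagrange vectors $\varphi_{i,t}$ of $\Pi_i$, indexed by $t\in T_i$, are uniformly bounded. Each is supported in one interval of level $i$, so $\|N_e^{-1/2}\varphi_{i,t}\|_2\le C2^{-i/2}$. Since $\Pi_i-\Pi_{i-1}=\Pi_i(\mathbf I-\Pi_{i-1})$,

$$\mathbf x_f=\sum_{i=0}^{i_*}\sum_{t\in T_i}N_e^{-1/2}\varphi_{i,t}\otimes\mathbf u_{i,t}. \tag{16}$$

Here $\mathbf u_{i,t}$ is the section at $t$ of $\sqrt{N_e}\,(\mathbf I-\Pi_{i-1})\mathbf x_f$. It is a linear combination of at most $r+1$ sections of $\mathbf x_f$. One linear measurement of $\mathbf u_{i,t}$ thus costs at most $r+1$ partitioned measurements.

Fix $\beta\in(0,1/2)$, to be chosen small. Write $v=i-a\log_2M$, and set

$$m_i=c_3M2^{-i}2^{-\beta|v|}=c_3M^{1-a}2^{-v-\beta|v|}.$$

If $m_i>N_S$, measure every entry of each $\mathbf u_{i,t}$. Otherwise, fix bases and a layered index set for which (7) holds in the dimensions $S$, with budget $m_i$ and weights (12). These exist by Theorem 3.1(a) with $\gamma=1/2$. Use them to recover each $\mathbf u_{i,t}$ by (3). The total number of partitioned measurements is at most $(r+1)\sum_ir2^im_i$, which is at most $M$ for small $c_3$.

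Consider an atom of level $\ell$. If $j_e(\ell)<i$, its $e$th factor is reproduced by $\Pi_{i-1}$, so it contributes to no $\mathbf u_{i,t}$. Otherwise $\ell\ge i/a$. Since interpolation is local, the atom then contributes to at most $2r$ of these vectors. Each contribution is a bounded multiple of the samples of $N_S^{-1/2}\prod_{d\in S}b_d$.

By (8), (13) and Lemma 4.1(i), the error that level $i$ contributes to (16) is therefore at most

$$\varepsilon_i=\frac{C2^{-i/2}}{m_i}\sum_{\substack{\ell\ge i/a\\ |\Lambda_{S,\ell}|>c_1m_i}}2^{-(g-1)\ell}\Big(\frac{m_i}{|\Lambda_{S,\ell}|}\Big)^{1/2-\beta}. \tag{17}$$

The last factor in each term is bounded by a constant.

Suppose first that $v\le0$. Then $m_i\ge c_3M^{1-a}$, while $|\Lambda_{S,\ell}|\le C2^{(1-a)\ell}$. Only levels with $2^\ell\ge cM$ occur in (17), and so

$$\varepsilon_i\le CM^{-g+a/2}\,2^{-(1/2-\beta)|v|}.$$

Suppose next that $v>0$. The restriction $\ell\ge i/a$ gives

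$$\varepsilon_i\le CM^{-g+a/2}\,2^{(1/2+\beta-(g-1)/a)v}.$$

If $g>1+a/2$, this decays geometrically in $v$ for small $\beta$.

If instead $M\le N_*$, then $\ell\ge i/a>\log_2M$ implies $|\Lambda_{S,\ell}|\ge M^{1-a}$. The last factor in (17) is then at most $C2^{-(1/2-\beta)v}$, and

$$\varepsilon_i\le CM^{-g+a/2}\,2^{(2\beta-(g-1)/a)v}.$$

This also decays geometrically for small $\beta$, because $g>1$. In either case, summing over $i$ proves the theorem. □

For $g>1$ and $M\le cN_*$, the three theorems give

$$\mathcal E_M\asymp M^{-g},\qquad\mathcal E_M^{(e)}\asymp M^{-g}\,M^{g/(2s_e)},$$

and KCS attains the first order. Multiplexing along one dimension at a time thus costs only a constant factor. Giving up multiplexing along dimension $e$ costs the factor $M^{g/(2s_e)}$, even with joint recovery. This cost is smallest for the smoothest dimension, which agrees with the design advice in [1].

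## 5 Related work

The KCS model, its use with hyperbolic wavelets, and the comparison with partitioned measurements are due to Duarte and Baraniuk [1]. Optimal rates for unrestricted linear measurements go back to Kashin [6] and to Garnaev and Gluskin [12]. The first bound in Theorem 4.2 is a standard argument from that theory, as is the geometric allocation of measurements across levels in Theorem 4.3.

The analysis in [1] proceeds through coherence and the restricted isometry property. For unitary matrices with entries of equal modulus, the bound of Haviv and Regev [13] was improved to $O(K\log(2K)\log(2N/K))$ rows in [2]. Over a wide range of $K$, that order is necessary for sparse recovery from random Walsh rows [14]. Corollary 3.1 avoids the factor $\log K$ by using other bases and another sampling distribution. It asserts recovery, and makes no claim about restricted isometry.

Logarithmic factors in the recovery of smooth signals are studied in [3, 15]. Siegel's lower bound [3] shows that the rate of Theorem 4.1 is not attainable with Fourier measurements. Partitioned measurements were analyzed through the restricted isometry property in [16]. Khatri–Rao sketches [17] also use Kronecker product vectors, but they draw new factors for every measurement. Here all measurements must share $N_d$ factors in dimension $d$.

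Lemma 3.2 is taken from [7]. Lemma 3.3 adapts the small-ball approach to sparse recovery [18, 19] and the thresholding estimate used for Gaussian widths in [20]. Local constraints were used to spread out null vectors by Guruswami, Lee and Razborov [21]. The new step in Theorem 3.1 is the induction over sections, which uses the layered index set to reduce arbitrary tensors to the boxes of Lemma 3.2.

## 6 Conclusions and Further Work

For anisotropic Besov signals with $g>1$ on sufficiently fine dyadic grids, a subset of a Kronecker product of random orthonormal bases gives the same order of error as the best linear measurements. Partitioned measurements lose a polynomial factor, which we have determined exactly.

Several questions remain. Our constants grow rapidly with $D$ and depend on the failure probability, and we have not optimized them. The bases are random, and explicit constructions would be useful. We do not know whether uniform sampling attains (14) beyond the range in Theorem 4.1. It is also open whether some orthonormal bases give Corollary 3.1 with the single logarithm obtained for the flat ensemble.

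## References

[1] M. F. Duarte and R. G. Baraniuk, "Kronecker product matrices for compressive sensing," Tech. Rep. TREE-1105, Rice University, 2011.

[2] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[3] J. W. Siegel, "Nearly optimal bounds on the Fourier sampling numbers of Besov spaces," arXiv:2508.13991, 2025.

[4] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[5] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[6] B. S. Kashin, "The widths of certain finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, pp. 334–351, 1977.

[7] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction," arXiv:1001.0041, 2010.

[8] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

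[9] B. K. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM J. Math. Anal.*, vol. 24, pp. 246–262, 1993.

[10] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[11] H.-J. Bungartz and M. Griebel, "Sparse grids," *Acta Numerica*, vol. 13, pp. 147–269, 2004.

[12] A. Garnaev and E. Gluskin, "The widths of a Euclidean ball," *Soviet Math. Dokl.*, vol. 30, pp. 200–204, 1984.

[13] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *ACM-SIAM Symp. Discrete Algorithms*, 2016.

[14] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023.

[15] B. Adcock, S. Brugiapaglia, and M. King-Roskamp, "Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing," arXiv:1905.10028, 2019.

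[16] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395, 2012.

[17] L. Beretta and C. Musco, "A tight analysis of Khatri-Rao oblivious subspace embeddings," arXiv:2608.28094, 2026.

[18] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, no. 3, 2015.

[19] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

[20] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[21] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," arXiv:0709.0887, 2007.
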